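# NUQSGD Without the Dimension: Tight Convergence Rates via an Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** NUQSGD (Ramezani-Kebrya et al., 2021) rounds a normalized gradient in $\mathbb R^d$ to $s$ exponentially spaced internal levels. Its variance can be $2^{-s}\sqrt d$ times the squared gradient norm, and its convergence guarantees are slower than those of SGD by that factor. We show that, without projection, the algorithm pays only $1+2^{-s}\sqrt k$ on convex problems with bounded stochastic gradients. Here $k\le d$ is an effective dimension determined by the trace of the Hessian or the Gaussian width of the gradients. No method that reads the same messages does better. If only the second moment of the gradients is bounded, the true slowdown is the square of this factor divided by its logarithm, and discarding unusually large messages removes the extra loss. For linear prediction to accuracy $\epsilon$ in any dimension, $\log_2(1/\epsilon)$ levels preserve the full-precision rate, whereas QSGD and QSGDinf need order $1/\epsilon$ levels.

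## 1 Introduction

Large models are commonly trained by many processors that exchange gradients at every step, and this exchange can take longer than the computation. QSGD (Alistarh et al., 2017) shortens the messages by normalizing each gradient and rounding its coordinates at random to a uniform grid. NUQSGD (Ramezani-Kebrya et al., 2021) uses the grid $0,2^{-s},\dots,1/2,1$ instead.

Both methods are analyzed through the total variance of the rounding. If $\delta$ is the smallest positive level, the resulting iteration bound is of order $1+\delta\sqrt d$ times that of SGD. Ramezani-Kebrya et al. prove that the variance really can have this order. Yet in their experiments a few levels give nearly the accuracy of full precision.

*Does the tight variance bound translate into a real slowdown, and how many levels does learning actually require?* The variance alone cannot settle this. A compressor that returns $(1+\omega)v$ with probability $1/(1+\omega)$, and zero otherwise, has relative variance $\omega$ and wastes most of its samples even in one dimension.

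We answer the question by using the structure of the rounding noise. The variances of its coordinates can have a large sum, but their Euclidean norm is bounded independently of $d$. An objective that curves in few directions should therefore feel little of this noise. Two obstacles stand in the way. The curved directions may change from point to point. Also, the noise consists of rare, large jumps, so its covariance does not determine its effect. We overcome both obstacles for bounded gradients, and show that the second changes the answer for unbounded ones.

### 1.1 Summary of Contributions

Let $k$ be the effective dimension of Definition 1, and let $\rho=\delta\sqrt k$. For large $d$, we determine the worst-case factor by which quantization increases the number of gradients needed on convex problems.

| Stochastic gradients | Unmodified algorithm | Best use of the same messages |
|---|---|---|
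| Bounded | $\Theta(1+\rho)$ | $\Theta(1+\rho)$ |
| Bounded second moment | $\Theta\big(1+\rho^2/\log(2+\rho)\big)$ | $\Theta(1+\rho)$ |

- The upper bounds need no strong convexity, no Lipschitz Hessian, and no fixed matrix dominating the Hessians.
- We give a dimension-free guarantee for nonconvex problems.
- We show that the dimension returns if the iterates are projected onto a ball, or if the trace is replaced by any Schatten $p$-norm with $p>1$.
- We prove an exponential separation between the numbers of levels needed by NUQSGD and by QSGD or QSGDinf.

### 1.2 Related Work

The closest work is that of Wang et al. (2022). For uniform rounding, they bound the error in a fixed quadratic form by the Euclidean norm of its diagonal. They use this to design preconditioned methods for strongly convex problems with known smoothness matrices. Our Lemma 3 extends their inequality beyond quadratics.

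Yue et al. (2023) and Flynn et al. (2024) give spectrum-dependent guarantees for random linear compression, using a dominating matrix or a Lipschitz Hessian. Such sketches can use fewer bits than NUQSGD. Our subject is the behavior of the rounding schemes themselves. Li and De Sa (2019) prove dimension-free bounds for quantized weights under $\ell_1$ assumptions. Zhang et al. (2026) and Wang and Mahoney (2026) derive scaling laws for low-precision SGD. In private learning, Song et al. (2021) and Li et al. (2022) show that unconstrained SGD tolerates Gaussian noise when the gradients lie near a fixed subspace. The dimension-dependent lower bounds of Mayekar and Tyagi (2019) and Acharya et al. (2021) concern constrained problems.

We borrow several tools. Condat and Richtárik (2026) use a Moreau envelope whose parameter vanishes at the horizon as a potential for last-iterate bounds. We use a rescaled and smoothed version. Gaussian smoothing is standard (Duchi et al., 2012), as is gradient truncation (Nazin et al., 2019). Banerjee et al. (2024) use Gaussian widths of gradient sets to study generalization. Our first lower bound follows the reduction to testing of Agarwal et al. (2012).

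## 2 Preliminaries: Quantized Data-parallel SGD

We write $\|\cdot\|$ for the Euclidean norm and $Z$ for a standard Gaussian vector. Logarithms are natural and implied constants are absolute. Let $\phi^\sigma(y)=\mathbb E\phi(y+\sigma Z)$. If $\phi$ is $C^2$ with bounded Hessian, the heat equation gives

$$\phi^\sigma(y)-\phi(y)=\frac12\int_0^{\sigma^2}\mathbb E\operatorname{tr}\nabla^2\phi(y+\sqrt t Z)\,dt.\tag{1}$$

A function is **$\beta$-smooth** if its gradient is $\beta$-Lipschitz. A nonnegative $\beta$-smooth function satisfies

$$\|\nabla\phi\|^2\le2\beta\phi.\tag{2}$$

Unless stated otherwise, $f:\mathbb R^d\to\mathbb R$ is convex and has a minimizer $w^*$ with $\|w^*-w_0\|\le R$. The **gap** of an output $\hat w$ is $\mathbb Ef(\hat w)-f(w^*)$. A stochastic gradient $g(w)$ has mean $f'(w)\in\partial f(w)$, and each call uses fresh randomness. We consider two assumptions, each for all $w$:

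- **Bounded gradients:** $\|g(w)\|^2\le B$ almost surely.
- **Second-moment bound:** $\mathbb E\|g(w)\|^2\le B$.

Either one makes $f$ Lipschitz with constant $\sqrt B$.

Fix $q\in[2,\infty]$ and levels $0=l_0<l_1<\dots<l_{s+1}=1$ with $l_{j+1}\le2l_j$ for $j\ge1$. Put $\delta=l_1$. The quantizer $Q$ rounds each $|v_i|/\|v\|_q$ to an adjacent level, independently and without bias, and multiplies the result by $\|v\|_q\operatorname{sign}(v_i)$. We set $Q(0)=0$. A **message** is the pair $(\|v\|_q,Q(v))$.

NUQSGD has $q=2$ and $\delta=2^{-s}$. QSGD and QSGDinf have $\delta=1/(s+1)$, with $q=2$ and $q=\infty$ respectively.

For real $c$, the vectors $Q(cv)$ and $cQ(v)$ have the same law. Also $\mathbb E|Q(v)_i|=|v_i|$. With $\tau=\delta\|v\|_q\le\delta\|v\|$, there are two kinds of coordinates.

- A **small** coordinate, $|v_i|\le\tau$, becomes $\tau\operatorname{sign}(v_i)$ with probability $|v_i|/\tau$, and zero otherwise. Its variance is at most $\tau|v_i|$.
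- A **large** coordinate, $|v_i|>\tau$, has variance at most $v_i^2/8$, since $(2l-r)(r-l)\le r^2/8$ (Horváth et al., 2019).

With $K$ processors and learning rate $\alpha$, the algorithm is

$$w_{t+1}=w_t-\frac\alpha K\sum_{j=1}^KQ\big(g_j(w_t)\big),\qquad \bar w_T=\frac1T\sum_{t<T}w_t.\tag{3}$$

This is Algorithm 1 of Ramezani-Kebrya et al. with domain $\mathbb R^d$.

## 3 Effective Dimension and Rounding Noise

**Definition 1.** Let $\Lambda=\sup_w\operatorname{tr}\nabla^2f(w)$, with $\Lambda=\infty$ if $f$ is not $C^2$. The **width** of $f$ is

$$W=\mathbb E\sup\{\langle Z,v\rangle: v\in\partial f(w),\ w\in\mathbb R^d\}.$$

The **effective dimension** at accuracy $\epsilon$ is

$$k=\min\Big\{d,\ \frac{\Lambda R^2}{\epsilon},\ \frac{W^2R^2}{\epsilon^2}\Big\}.$$

In linear prediction, $f(w)=\mathbb E\,\ell(\langle w,x\rangle)$ for a random feature vector $x$ with $\|x\|\le1$ and a random convex 1-Lipschitz loss $\ell$. Every $v\in\partial f(w)$ satisfies $\langle z,v\rangle\le f(w+z)-f(w)\le\mathbb E|\langle z,x\rangle|$, so $W\le1$. Logistic regression also has $\Lambda\le1/4$. A maximum of $M$ affine 1-Lipschitz functions has $W\le\sqrt{2\log M}$.

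A pointwise trace bound is much weaker than a dominating matrix of small trace. For $d\ge2$, the function $\log\sum_i\cosh w_i$ has $\Lambda\le1$. Yet any matrix that dominates all its Hessians has every diagonal entry at least $1/4$.

**Lemma 2 (Smoothing).** *Let $f$ be convex and Lipschitz, with width at most $W$, where $W>0$. Then $h=f^{\epsilon/W}$ is convex and $C^2$, has width at most $W$, and satisfies $f\le h\le f+\epsilon$ and $\operatorname{tr}\nabla^2h\le W^2/\epsilon$.*

*Proof.* Let $\mu=\epsilon/W$. Jensen's inequality gives $h\ge f$. Convexity and Gaussian integration by parts give

$$h(w)-f(w)\le\mu\,\mathbb E\langle Z,\nabla f(w+\mu Z)\rangle=\mu^2\operatorname{tr}\nabla^2h(w).$$

The expectation is at most $W$. Gradients of $h$ are averages of gradients of $f$, so the width does not increase. ∎

The next two lemmas take the place of the variance bound. They are proved in Appendices A and B.

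**Lemma 3 (Rounding a bounded vector).** *Let $\phi$ be $C^2$ and $\beta$-smooth, with $\sum_i(\partial_{ii}\phi)^2\le F^2$ everywhere. If $\delta\|v\|_q\le\sigma$, then for all $y$,*

$$\mathbb E\phi^\sigma(y+Q(v))\le\phi^\sigma(y+v)+\frac12\Big(\frac\beta8+\sqrt e\,\delta F\Big)\|v\|^2.$$

**Lemma 4 (Rounding an arbitrary vector).** *Let $\phi$ be convex, $C^2$ and 1-smooth, with $\operatorname{tr}\nabla^2\phi\le D$ everywhere. For all $v,y$ and all $z>0$,*

$$\mathbb E\phi(y+Q(v))\le\phi(y+v)+\frac12\Big(4e^{z^2}+\frac{\delta^2D}{z^2}\Big)\|v\|^2.$$

Suppose that $\|g\|_q\le G$ and $\mathbb E\|g\|^2\le B$, and take $\sigma=\alpha\delta G/K$. Condition on the $K$ gradients and apply Lemma 3 to one processor at a time. Then use smoothness to average over the gradients. Conditionally on $w_t$, we obtain

$$\mathbb E\phi^\sigma(w_{t+1})\le\phi^\sigma\big(w_t-\alpha\,\mathbb Eg(w_t)\big)+\frac{\alpha^2B}{2K}\Big(\frac{9\beta}8+\sqrt e\,\delta F\Big).\tag{4}$$

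## 4 Theoretical Guarantees

We begin with a bound that holds for every learning rate. The function $h$ appears only in the analysis. Theorems 6 to 9 are proved in Appendices C to F.

**Theorem 5 (Convergence bound).** *Assume bounded gradients. Let $h\ge f$ be convex and $C^2$, and let*

$$D=\sup_w\operatorname{tr}\big[I-(I+\alpha T\nabla^2h(w))^{-1}\big].$$

*For every $u\in\mathbb R^d$, the iterates (3) satisfy*

$$\frac1T\sum_{t<T}\mathbb E\Big[f(w_t)-\frac\alpha2\|f'(w_t)\|^2\Big]\le h(u)+\frac{\|u-w_0\|^2}{2\alpha T}+\frac{\alpha B}{2K}\Big(\frac98+\delta\sqrt{eD}+\frac{\delta^2D}{KT}\Big).$$

*Proof.* For $0\le\lambda\le\alpha T$, define

$$\phi_\lambda(y)=\min_p\Big\{\lambda h(p)+\frac12\|y-p\|^2\Big\}.$$

The minimizer $p(y)$ solves $p+\lambda\nabla h(p)=y$, and is $C^1$ by the inverse function theorem. Since $\nabla\phi_\lambda(y)=y-p(y)$,

$$\nabla^2\phi_\lambda(y)=I-\big(I+\lambda\nabla^2h(p(y))\big)^{-1}.$$

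This matrix lies between $0$ and $I$ and has trace at most $D$. Thus Lemma 3 applies with $\beta=1$ and $F=\sqrt D$.

Let $\sigma=\alpha\delta\sqrt B/K$ and $\Phi_t=\phi_{\alpha(T-t)}^\sigma$. Then $\Phi_T=0$, and (1) gives

$$\Phi_0(w_0)\le\alpha Th(u)+\tfrac12\|u-w_0\|^2+\tfrac12\sigma^2D.\tag{5}$$

Fix $w,z\in\mathbb R^d$. Let $v=f'(w)$, and let $p$ attain $\phi_{\lambda+\alpha}(w+z)$. Then

$$\begin{aligned}\phi_\lambda(w+z-\alpha v)&\le\lambda h(p)+\tfrac12\|w+z-p-\alpha v\|^2\\&=\phi_{\lambda+\alpha}(w+z)-\alpha\big(h(p)+\langle v,w-p\rangle\big)-\alpha\langle v,z\rangle+\tfrac{\alpha^2}2\|v\|^2.\end{aligned}$$

We have $h(p)+\langle v,w-p\rangle\ge f(p)+\langle v,w-p\rangle\ge f(w)$. Averaging over $z=\sigma Z$ removes the term $\langle v,z\rangle$ and yields

$$\Phi_{t+1}(w-\alpha f'(w))\le\Phi_t(w)-\alpha f(w)+\tfrac{\alpha^2}2\|f'(w)\|^2.\tag{6}$$

Combine (4) and (6), sum over $t<T$, use (5), and divide by $\alpha T$. ∎

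Inequalities (5) and (6) hold for every $\sigma\ge0$. The smoothing that controls the jumps is thus paid for once, in (5), and costs nothing in (6).

Let $T_0=R^2V^2/\epsilon^2$ if $f$ is $V$-Lipschitz, or $T_0=6\beta R^2/\epsilon$ if $f$ is $\beta$-smooth. These are the usual iteration bounds for exact gradient descent.

**Theorem 6 (Convex optimization).** *Let $0<\epsilon\le R\sqrt B$, $\rho=\delta\sqrt k$ and $\alpha=R^2/(\epsilon T)$. The gap of $\bar w_T$ is $O(\epsilon)$ whenever*

$$T\ge T_0+\frac{R^2B}{K\epsilon^2}\,S,$$

*in each of the following cases:*

*(a) The gradients are bounded, and $S=1+\rho$.*

*(b) The second-moment bound holds, and $S=1+\rho^2/\log(2+\rho)$.*

*(c) The second-moment bound holds, messages with $\|g\|_q>\sqrt{KTB/(1+\rho)}$ are replaced by zero, and $S=1+\rho$.*

Rescaling $\epsilon$ by a constant changes $k$ by at most a constant factor. With $K=1$ and $V=\sqrt B$, a gap of $\epsilon$ therefore costs $O(R^2BS/\epsilon^2)$ messages. The next theorem shows that (a) and (c) are optimal, under either the trace bound or the width bound.

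**Theorem 7 (Lower bound).** *Let $\kappa\ge256$, $d\ge2$ and $0<\epsilon\le R\sqrt B/60$. Consider any algorithm that queries $N$ adaptively chosen points and sees the messages of the stochastic gradients there. Suppose its gap is at most $\epsilon$ on every problem with bounded gradients and*

$$\Lambda R^2/\epsilon\le\kappa,\qquad W^2R^2/\epsilon^2\le\kappa.\tag{7}$$

*Then*

$$N=\Omega\Big(\frac{R^2B}{\epsilon^2}\big(1+\delta\sqrt{\min\{d,\kappa\}}\big)\Big).$$

Call such an algorithm **linear** if it outputs $w_0-\sum_{j\le N}\omega_jQ(g_j)$, with real weights $\omega_j$ fixed in advance. This covers (3) with any fixed learning-rate schedule, momentum, or averaging. For these algorithms, (b) is optimal, including its logarithm.

**Theorem 8 (Lower bound under a second moment).** *Let $\kappa$ and $\epsilon$ be as in Theorem 7, with $\rho=\delta\sqrt\kappa\ge1$ and $d\ge10\delta^2\kappa^2$. Suppose a linear algorithm has gap at most $\epsilon$ on every problem satisfying (7) and the second-moment bound. Then*

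$$N=\Omega\Big(\frac{R^2B}{\epsilon^2}\cdot\frac{\rho^2}{\log(2+\rho)}\Big).$$

Full-precision SGD has the same worst-case expected rate under both gradient assumptions. The separation between (a) and (b) is created by the rounding.

Lemma 3 does not require convexity, which gives the following extension.

**Theorem 9 (Smooth nonconvex optimization).** *Let $f$ be $C^2$ and $\beta$-smooth, possibly nonconvex, with $f(w_0)-\inf f\le\Delta$. Suppose every Hessian has nuclear norm at most $\Lambda$, and the stochastic gradients are unbiased and bounded. For $0<\epsilon\le B$, put*

$$\rho=\delta\sqrt{\Lambda/\beta},\qquad\alpha=\min\Big\{\frac1{2\beta},\frac{K\epsilon}{\beta B(1+\rho)}\Big\}.$$

*If $T\ge(2\Delta+\epsilon/\beta)/(\alpha\epsilon)$, then $\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2\le11\epsilon$.*

### 4.1 When the Dimension Returns

Two features of our setting are necessary, even with exact gradients.

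**Proposition 10.** *Run (3) from $w_0=0$ with exact gradients, $q=2$, and any learning rate.*

*(i) If each iterate is projected onto the unit ball, there is a linear 1-Lipschitz objective for which gap $1/2$ over the ball requires $KT\ge\delta\sqrt d/4$.*

*(ii) Fix $1<p<\infty$. For large $d$, there is a convex 2-Lipschitz objective with $R=4$, whose Hessians have Schatten $p$-norm at most $2p/(p-1)$, for which gap $1/2$ without projection requires $KT=\Omega(\delta d^{(p-1)/(2p+2)})$.*

*Proof.* A message has at most $\|v\|_1/\tau\le\sqrt d/\delta$ nonzero coordinates in expectation. Projection onto the ball preserves supports. In both cases, the support size $m$ of $\bar w_T$ therefore satisfies $\mathbb Em\le KT\sqrt d/\delta$. Let $u=\mathbf 1/\sqrt d$.

(i) Take $f(w)=-\langle u,w\rangle$. A gap of at most $1/2$ gives $1/2\le\mathbb E\langle u,\bar w_T\rangle\le\sqrt{\mathbb Em/d}$.

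(ii) Let $r=2p/(p-1)$ and

$$f(w)=(1+\|w\|_r^r)^{1/r}+\sqrt{1+(\langle u,w\rangle-4)^2}.$$

The Hessian of the first term lies between $0$ and $(r-1)(1+\|w\|_r^r)^{1/r-1}\operatorname{diag}(|w_i|^{r-2})$. Since $(r-2)p=r$, its Schatten $p$-norm is at most $r-1$. The second term adds at most 1.

By symmetry, some $tu$ with $t\in[0,4]$ is a minimizer. For large $d$ we have $f(4u)\le3$. Markov's inequality then shows that a gap of at most $1/2$ gives $f(\bar w_T)\le4$ with probability at least $1/2$. On that event, $\|\bar w_T\|_r\le3$ and $\langle u,\bar w_T\rangle\ge1$. Hölder's inequality gives $\sqrt d\le3m^{1-1/r}$, and the claim follows. ∎

### 4.2 NUQSGD vs QSGD and QSGDinf

Theorems 6 and 7 show that, up to constants, the worst-case rate depends on the quantizer only through its smallest level. With bounded gradients, a constant slowdown requires exactly that $\delta\sqrt k=O(1)$. NUQSGD achieves this with about $\frac12\log_2k$ levels. A uniform grid needs order $\sqrt k$ levels under either normalization. The separation already appears in linear prediction, as we verify in Appendix D.

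**Corollary 11 (Linear prediction).** *Let $R=B=1$, $\epsilon\le1/60$ and $d\ge\epsilon^{-2}$. For linear prediction with one sample per message, the worst-case number of messages needed for gap $\epsilon$ is*

$$\Theta\Big(\frac1{\epsilon^2}+\frac{2^{-s}}{\epsilon^3}\Big)\ \text{ for NUQSGD},\qquad\Theta\Big(\frac1{\epsilon^2}+\frac1{(s+1)\epsilon^3}\Big)\ \text{ for QSGD and QSGDinf}.$$

*The iteration (3) attains both rates.*

The communication bound improves as well. If $2^s\le\sqrt k$, listing the nonzero coordinates of a NUQSGD message takes $O(2^s\sqrt d\log d)$ bits in expectation, in addition to the norm. Under Theorem 6(a) with $K=1$, the total is $O(R^2B\epsilon^{-2}\sqrt{dk}\log d)$. The corresponding bound of Ramezani-Kebrya et al. grows at least linearly in $d$.

## 5 Conclusions

For unconstrained convex problems with bounded gradients, the slowdown caused by normalized stochastic rounding has the familiar form $1+\delta\sqrt d$, with an effective dimension in place of $d$. Under a second-moment bound alone, rare large gradients nearly square this factor, and a threshold on the transmitted norm restores it.

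These are worst-case results. We have not measured effective dimensions of deep networks, and we do not claim that Theorem 9 is tight. Our lower bounds do not cover senders that transform the gradient before rounding, for example by error feedback.

## Appendix A. Proof of Lemma 3 (Rounding a Bounded Vector)

Assume $v\ne0$ and write $\Phi=\phi^\sigma$. The error on the large coordinates is centered and independent of the rest. By $\beta$-smoothness, it contributes at most $\beta\|v\|^2/16$.

Let $\xi$ be the error on the small coordinates. Its entries are independent and centered. Each lies in an interval of length at most $\sigma$ that contains zero, and $\mathbb E\xi_i^2\le\delta\|v\||v_i|$.

We first bound the curvature along all coordinate axes through a common point. Define

$$A_i(x)=\big(\mathbb E\,[\partial_{ii}\phi(x+\sigma Z)]^2\big)^{1/2},$$

so that $\sum_iA_i(x)^2\le F^2$. For $|t|\le\sigma$, a Gaussian change of measure and Cauchy–Schwarz give

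$$\partial_{ii}\Phi(x+te_i)=\mathbb E\Big[\partial_{ii}\phi(x+\sigma Z)\,e^{tZ_i/\sigma-t^2/(2\sigma^2)}\Big]\le\sqrt e\,A_i(x).\tag{8}$$

Next we switch on all the jumps together, in a randomized form of Lindeberg's replacement argument. Let the $b_i$ be independent Bernoulli($\theta$) variables. Put

$$X=y+v+\sum_ib_i\xi_ie_i,\qquad X^i=X-b_i\xi_ie_i.$$

Let $\xi'$ be an independent copy of $\xi$. The expectation $\mathbb E\Phi(X)$ is multilinear in the Bernoulli parameters, so

$$\frac d{d\theta}\mathbb E\Phi(X)=\sum_i\mathbb E\big[\Phi(X^i+\xi_i'e_i)-\Phi(X^i)\big].$$

Expand each term to second order. The linear part has mean zero. Every point between $X^i$ and $X^i+\xi_i'e_i$ has the form $X+te_i$ with $|t|\le\sigma$. By (8) and Cauchy–Schwarz,

$$\frac d{d\theta}\mathbb E\Phi(X)\le\frac{\sqrt e}2\,\delta\|v\|\,\mathbb E\sum_i|v_i|A_i(X)\le\frac{\sqrt e}2\,\delta F\|v\|^2.$$

Integrate over $\theta\in[0,1]$. ∎

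## Appendix B. Proof of Lemma 4 (Rounding an Arbitrary Vector)

Assume $v\neq0$, and let $p_0=\mathbb P(Z_1>z)$. By a change of measure and Cauchy–Schwarz,

$$\tfrac12=\mathbb E\big[\mathbb 1\{Z_1>z\}e^{zZ_1-z^2/2}\big]\le(p_0e^{z^2})^{1/2}.$$

Hence $1/p_0\le4e^{z^2}$. Put $p_i=|v_i|/\tau$. Every coordinate with $p_i>p_0$ has variance at most $v_i^2/p_0$. By smoothness, these coordinates contribute at most $2e^{z^2}\|v\|^2$.

For $0<p_i\le p_0$, choose $z_i\ge z$ with $\mathbb P(Z_i>z_i)=p_i$, and set $b_i=\mathbb 1\{Z_i>z_i\}$. The rounding error can be realized as $\xi_i=\tau\operatorname{sign}(v_i)(b_i-p_i)$.

As a centered function of $b_i$, the conditional mean $\mathbb E[Z_i\mid b_i]$ equals $a_i(b_i-p_i)$ for some $a_i$. Evaluating at $b_i=1$ shows that $a_i\ge z$. Thus $\xi_i=\mathbb E[c_iZ_i\mid b]$ with $|c_i|\le\tau/z$. Set $\xi_i=c_i=0$ on the other coordinates. For every $x$,

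$$\mathbb E\phi(x+\xi)\le\mathbb E\phi\big(x+(c_iZ_i)_i\big)\le\phi^{\tau/z}(x)\le\phi(x)+\frac{\tau^2D}{2z^2}.$$

The first step is Jensen's inequality. The second is Jensen's inequality after adding independent Gaussian noise, and the third is (1). Finally, $\tau\le\delta\|v\|$. ∎

## Appendix C. Proof of Theorem 6 (Convex Optimization)

Normalize $f(w^*)=0$. Take $h=f$ if $\Lambda\le W^2/\epsilon$, and take $h$ from Lemma 2 otherwise. Then $h\ge0$ and $h(w^*)\le\epsilon$. Since $\alpha T=R^2/\epsilon$, we have $D\le k$.

The condition on $T$ gives $KT\ge S$. Together with (2) in the smooth case, it also gives

$$\frac\alpha2\|f'(w)\|^2\le\frac\epsilon2+\frac{f(w)}6,\qquad\frac{\alpha BS}K\le\epsilon.\tag{9}$$

By convexity, it suffices to show that $\mathcal E=\frac1T\sum_{t<T}\mathbb Ef(w_t)$ is $O(\epsilon)$.

**(a)** Apply Theorem 5 with $u=w^*$. Since $\delta^2D/(KT)\le\rho$, the bounds (9) give $\mathcal E=O(\epsilon)$.

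**(b)** Take $\sigma=0$ in (5) and (6). In the derivation of (4), replace Lemma 3 by Lemma 4 with $z^2=\log(2+\rho)$. The last term of (4) becomes at most

$$\frac{\alpha^2B}{2K}\Big(1+4(2+\rho)+\frac{\rho^2}{\log(2+\rho)}\Big)=O\Big(\frac{\alpha^2BS}K\Big).$$

Sum over $t$ as before and apply (9).

**(c)** Let $G^2=KTB/(1+\rho)$ and $\sigma=\alpha\delta G/K$. The truncated gradient has second moment at most $B$. Its bias $b$ satisfies

$$\|b\|\le\mathbb E\big[\|g\|\mathbb 1\{\|g\|>G\}\big]\le B/G.$$

Each $\Phi_t$ is nonnegative and 1-smooth, so (2) gives

$$\Phi_t(y-\alpha b)\le\Phi_t(y)+\alpha\|b\|\sqrt{2\Phi_t(y)}+\frac{\alpha^2\|b\|^2}2\le\Big(1+\frac1T\Big)\Phi_t(y)+T\alpha^2\|b\|^2.$$

The last term is at most $\alpha^2B(1+\rho)/K\le\alpha\epsilon$. Combining this with (4), (6) and (9),

$$\mathbb E\Phi_{t+1}(w_{t+1})\le\Big(1+\frac1T\Big)\mathbb E\Big[\Phi_t(w_t)-\frac{5\alpha}6f(w_t)\Big]+3\alpha\epsilon.$$

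Divide by $(1+1/T)^{t+1}$ and sum. Since $f\ge0$ and $(1+1/T)^t\le e$,

$$\frac5{6e}\,\mathcal E\le\frac{\Phi_0(w_0)}{\alpha T}+3\epsilon.$$

Finally, $\sigma^2D\le\alpha^2TB\rho/K\le\alpha T\epsilon$, so (5) gives $\Phi_0(w_0)\le2\alpha T\epsilon$. ∎

## Appendix D. Proofs of Theorem 7 (Lower Bound) and Corollary 11

**The objective.** Let $n=\min\{d-1,\lfloor\kappa/200\rfloor\}$, $a=10\epsilon/R$ and $w_0=0$. Write $w=(u,y)\in\mathbb R\times\mathbb R^n$, and ignore any remaining coordinates. For $\theta\in\{\pm1\}^n$, define

$$f_\theta(w)=\psi(w)-\frac a{\sqrt n}\langle\theta,y\rangle,\qquad\psi(w)=\sqrt2\,a\sqrt{R^2+\|y\|^2}.$$

The minimum value $aR$ is attained at $(0,R\theta/\sqrt n)$. We have $W\le a\sqrt{2n}$ and $\Lambda\le\sqrt2\,an/R$, so (7) holds.

Let $\eta$ be the fraction of indices with $\theta_iy_i\le0$. Then $\langle\theta,y\rangle/\sqrt n\le\sqrt{1-\eta}\,\|y\|$. Cauchy–Schwarz gives $\psi(w)\ge a(\sqrt{1+\eta}\,R+\sqrt{1-\eta}\,\|y\|)$. Hence

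$$f_\theta(w)-aR\ge aR(\sqrt{1+\eta}-1)\ge10(\sqrt2-1)\epsilon\eta.\tag{10}$$

**The oracle.** Let $\gamma=2\sqrt2\,a/\sqrt B\le1/2$. With probability $1/2$, the oracle returns $2\nabla\psi(w)$. Otherwise it returns

$$g=-\sqrt{B/2}\,\big(\chi_0,\chi_1/\sqrt n,\dots,\chi_n/\sqrt n\big),$$

where the $\chi_i$ are independent signs with $\mathbb E\chi_0=0$ and $\mathbb E\chi_i=\gamma\theta_i$ for $i\ge1$. This oracle is unbiased and bounded.

**The information bound.** Tell the algorithm which branch was used. Given the query, the first branch does not depend on $\theta$. In the second, the norm and the rounded magnitudes are independent of the signs. Since $\|g\|_q\ge\sqrt{B/2}$, the sign $\chi_i$ with $i\ge1$ is revealed with probability at most $p=\min\{1,1/(\delta\sqrt n)\}$.

Flipping $\theta_i$ therefore changes the conditional law of one message by a KL divergence of at most

$$\frac p2\,\gamma\log\frac{1+\gamma}{1-\gamma}\le2p\gamma^2.$$

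Suppose $N\le1/(4p\gamma^2)$. The chain rule and Pinsker's inequality bound the total variation distance between the two transcripts by $1/2$. For uniform $\theta$, the output then satisfies $\mathbb P(\theta_i\hat y_i\le0)\ge1/4$ for every $i$. By (10), its average gap exceeds $\epsilon$. Consequently,

$$N>\frac{R^2B}{3200\,\epsilon^2}\max\{1,\delta\sqrt n\}.$$

Since $n\ge\min\{d,\kappa\}/400$, Theorem 7 follows. ∎

**Proof of Corollary 11.** The upper bound is Theorem 6(a) with $W\le1$. For the lower bound, use the construction above with $n=\lfloor1/(800\pi\epsilon^2)\rfloor\ge1$. The second branch is already the gradient of a linear loss with a unit feature vector.

Let $(\zeta_0,\zeta)$ be uniform on the unit sphere of $\mathbb R^{n+1}$. By rotation invariance,

$$2\psi(w)=\frac{2\sqrt2\,a}{\mathbb E|\zeta_0|}\,\mathbb E\big|\langle y,\zeta\rangle+\zeta_0\big|.$$

The prefactor is at most 1, because $\mathbb E|\zeta_0|\ge1/\sqrt{\pi n}$. Replace the first branch by a sample gradient of this absolute loss. Its law still does not depend on $\theta$, so the argument is unchanged. ∎

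## Appendix E. Proof of Theorem 8 (Lower Bound under a Second Moment)

A single large gradient is rounded to many spikes. We choose an objective that detects those spikes but cannot remove them in time.

**The objective.** Let $m=\lceil\kappa\rceil$, $n=\lceil2\delta^2m^2\rceil$ and $L=\log(20\rho^2)$. Then $m\le n<d$, $\delta\sqrt n\ge1$ and $2n/m\le e^L$.

For $y\in\mathbb R^n$, let $\|y\|_{(m)}$ be the average of the $m$ largest values of $|y_i|$. This is a norm, and it is at most each of $\|y\|_1/m$, $\|y\|/\sqrt m$ and $\|y\|_\infty$. For $t>0$, Jensen's inequality gives

$$e^{t\mathbb E\|Z\|_{(m)}}\le\frac1m\sum_i\mathbb Ee^{t|Z_i|}\le e^{L+t^2/2}.$$

Thus $\mathbb E\|Z\|_{(m)}\le\sqrt{2L}$.

Put $W_0=\epsilon\sqrt\kappa/R$, $a=8\epsilon/R$, $c=W_0/\sqrt{8L}$ and $w_0=0$. The function

$$f_0(u,y)=a|u-R|+c\|y\|_{(m)}$$

has width at most $a+c\sqrt{2L}\le W_0$. Let $f=f_0^{\epsilon/W_0}$. By Lemma 2, $f$ satisfies (7) and $f_0\le f\le f_0+\epsilon$. By symmetry, it is minimized at $(R,0)$. Moreover,

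$$|\partial_uf|\le a,\qquad\|\nabla_yf\|_1\le c,\qquad\|\nabla_yf\|^2\le c^2/m\le\epsilon^2/R^2.$$

**The oracle.** Let $A=\sum_j|\omega_j|$. Since $\sum_{j\le N}j^{-1/2}\le2\sqrt N$, there is a $J\ge1$ such that at least $J$ weights satisfy $|\omega_j|\ge A/(2\sqrt{NJ})$. Call these weights heavy.

With probability $p=1/(2J)$, the oracle returns the *outlier*

$$\pm\sqrt{BJ/2}\,(1,\mathbf 1/\sqrt n),$$

with a uniform sign. Otherwise it returns $\nabla f(w)/(1-p)$. The oracle is unbiased, and $\mathbb E\|g\|^2\le B/2+130\epsilon^2/R^2\le B$.

For an outlier, $\delta\sqrt{BJ/2}\le\tau\le\delta\sqrt{BJ}$. Each $y$-coordinate is small and survives with probability at least $1/(\delta\sqrt{2n})\ge m/n$. A binomial variable $X$ with mean $m$ satisfies

$$\mathbb E\min\{X,m\}=m-\tfrac12\mathbb E|X-m|\ge m/2.$$

Hence the $y$-part of a quantized outlier has expected $\|\cdot\|_{(m)}$-norm at least $\tau/2$.

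**The output.** Write the output as $(\hat u,Y_1+Y_2)$, where $Y_1$ collects the outliers. Given which messages are outliers, the terms of $Y_1$ are independent and centered. By Jensen's inequality, its expected norm is at least that of any one term. Some heavy weight receives an outlier with probability at least $1-e^{-1/2}>1/3$. Therefore

$$\mathbb E\|Y_1\|_{(m)}\ge\frac13\cdot\frac A{2\sqrt{NJ}}\cdot\frac{\delta\sqrt{BJ/2}}2\ge\frac{A\delta}{17}\sqrt{\frac BN}.$$

Rounding preserves expected absolute values, so

$$\mathbb E\|Y_2\|_{(m)}\le\mathbb E\|Y_2\|_1/m\le Ac/m.$$

A gap of at most $\epsilon$ implies $\mathbb Ef_0(\hat w)\le2\epsilon$. The first term of $f_0$ then gives $3R/4\le\mathbb E\hat u\le aA$, so $A\ge3R^2/(32\epsilon)$. The second term and the triangle inequality give

$$\frac{c\delta}{17}\sqrt{\frac BN}\le\frac{2\epsilon}A+\frac{c^2}m\le\frac{23\epsilon^2}{R^2}.$$

Substituting $c^2\delta^2=\epsilon^2\rho^2/(8LR^2)$ completes the proof. ∎

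## Appendix F. Proof of Theorem 9 (Smooth Nonconvex Optimization)

Let $\sigma=\alpha\delta\sqrt B/K$. The choice of $\alpha$ gives $\beta\Lambda\sigma^2\le\epsilon^2/B\le\epsilon$.

By (1), the $2\beta$-smooth function $f^\sigma-f+\sigma^2\Lambda/2$ takes values in $[0,\sigma^2\Lambda]$. Hence (2) gives $\|\nabla f^\sigma-\nabla f\|^2\le4\epsilon$. Since $\alpha\beta\le1/2$, smoothness and Young's inequality yield

$$f^\sigma(w-\alpha\nabla f(w))\le f^\sigma(w)-\frac\alpha2\|\nabla f(w)\|^2+4\alpha\epsilon.$$

We have $\sum_i(\partial_{ii}f)^2\le\|\nabla^2f\|_F^2\le\beta\Lambda$. Thus (4) applies with $F=\sqrt{\beta\Lambda}$, and its last term is at most $\alpha\epsilon$.

Sum over $t$, using $f^\sigma\ge\inf f$ and $f^\sigma(w_0)\le f(w_0)+\epsilon/(2\beta)$. This gives

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2\le\frac{2\Delta+\epsilon/\beta}{\alpha T}+10\epsilon\le11\epsilon.\qquad∎$$
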